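# Asymptotically sharp stability conditions for tracking control of a perturbed cascade system using a fast extended state observer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns trajectory tracking for a fully actuated second-order nonlinear plant with $n$ inputs, driven through unknown first-order lags and controlled by active disturbance rejection. The perturbation has bounded partial derivatives and may depend on the input. Robust global stability is shown to be decided by one explicit number $\Phi$. For any margin $m\in(0,1)$, all admissible loops are stable if $\Phi\le1-m$. For scalar feedback gains, one of them is unstable if $\Phi\ge1+m$.

The result requires scalar observer gains obeying two inequalities (real observer poles suffice), a feedback bandwidth bounded below, and an observer sufficiently faster than the feedback. The relative input gain error $\delta$ must be at most $1-m$ for $n=1$ and small for $n\ge2$. The lags need not be fast in comparison with the observer.

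For fixed scalar feedback gains which meet the condition, the observer bandwidth $\omega$ has no upper limit if $n=1$ or $\delta=0$, and the worst ultimate position error has exact order $1/\omega$. For $n\ge2$, the largest feasible bandwidth is asymptotic to an explicit multiple of $\delta^{-2}$ as $\delta\to0$.

## 1 Introduction

A common way to control an uncertain plant is to estimate its unknown dynamics on line and cancel them. Active disturbance rejection control (ADRC) does this with an extended state observer, [5]. When the relative degree is known, a sufficiently fast observer recovers the nominal performance, [4], and the admissible range of a constant input gain error has been characterised exactly, [2]. Exact gain regions have also been found for PID control of non-affine multi-input plants without input dynamics, [11].

In practice, an actuator raises the relative degree. Patelski and Pazderski, [8], studied ADRC for a perturbed second-order plant with an unmodelled first-order lag. Their Proposition 1 asserts practical stability when a $6n\times6n$ matrix, built from two Lyapunov equations, is positive definite and dominates the perturbation terms. The condition is only sufficient, and the set of feasible gains is left implicit. They conclude that the lag imposes an upper limit on the observer gains. Modified designs which take account of the actuator are proposed in [10] and [3].

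More is known for linear time-invariant single-input plants. Bandwidth constraints for disturbance observers are derived in [9]. Zhao and Huang, [12], and Jo, Joo and Shim, [6], showed that an uncertain relative degree can be tolerated. Together with [8], these two papers are the closest earlier work. The fact that such a linear loop can survive one extra lag at high bandwidth is not claimed as new here.

In this paper the controller structure of [8] is kept, and its stability boundary is located for nonlinear, time-varying, multi-input plants in the regime of a fast observer. To give an example, place all observer poles at $-\omega$. Let $\bar T$ bound the time constants, let $K_d$ be the scalar derivative gain, let $L$ bound the negative damping of the plant, and let $\delta$ bound the relative input gain error. The condition then reads

$$
\bar T(K_d+L)+\frac{\delta}{3}<\frac23\quad(n=1),\qquad\qquad
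\bar T(K_d+L)+\delta\sqrt{\frac{\omega\bar T}{3}}<\frac23\quad(n\ge2).
$$

It is necessary and sufficient up to an arbitrarily small margin. This holds provided that the feedback bandwidth is bounded below, its ratio to $\omega$ is small enough, and $\delta$ is bounded away from one ($n=1$) or small ($n\ge2$). Thus the lag alone restricts the derivative gain and leaves the observer bandwidth free. With several inputs, an arbitrarily small gain error does restrict the bandwidth. Exact orders of the tracking errors are also obtained.

The analysis uses the classical Lur'e–Popov and passivity constructions, [7], in coordinates adapted to the cascade. Sharpness is tested on linear plants, as in [2, 11].

Section 2 introduces the system and derives the stability condition. Section 3 gives worst-case examples which show that the condition and the error bounds are sharp. Section 4 concludes the paper, and supporting computations are collected in the Appendix.

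## 2 Controller design and stability

### 2.1 Dynamics of the cascade system

Consider the plant

$$
\dot x_1=x_2,\qquad \dot x_2=Bu+f(x_1,x_2,u,t),\qquad T\dot u=-u+v, \tag{1}
$$

where $x_1,x_2,u,v\in\mathbb R^n$, the matrix $B$ is known and non-singular, and only $x_1$ is measured. The function $f$ is the sum of the known and unknown dynamics, denoted by $h+q$ in [8].

The observer gains below are scalar. Multiplying $x_1$, $x_2$, the reference and the observer state by $B^{-1}$ therefore preserves the structure of the loop and replaces the feedback gains by similar matrices. Hence we take $B=I$, and all norms and bounds refer to these coordinates. Norms are Euclidean, and $\operatorname{sym}A=(A+A^\top)/2$.

**Assumption 1.** $T=\operatorname{diag}(T_1,\dots,T_n)$, with unknown $T_i\in(0,\bar T]$.

**Assumption 2.** The reference $x_d$ is of class $C^3$, and $\|x_d^{(k)}\|\le x_{bk}$ for $k=1,2,3$.

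**Assumption 3.** The function $f$ is of class $C^1$ and satisfies everywhere

$$
\|f_{x_1}\|\le M_1,\quad \|f_{x_2}\|\le M_2,\quad \|f_t\|\le q_t,\quad \|f_u\|\le\delta<1,\quad \operatorname{sym}f_{x_2}\preceq LI,
$$

where $0\le L\le M_2$. The compensation functions $h_1,h_2$ used below are of class $C^1$. Their Jacobians with respect to the first and second arguments are bounded by $M_1$ and $M_2$, respectively.

Plants and references which satisfy these assumptions are called *admissible*. The size of the forcing is measured by

$$
D:=q_t+M_1x_{b1}+M_2x_{b2}+x_{b3}.
$$

### 2.2 Control system design

Let $\eta:=x_1-\hat z_1$ and $h_u:=h_1(\hat z_1,\hat z_2)+h_2(x_d,\dot x_d)$. The controller of [8] is

$$
\begin{gathered}
v=K_p(x_d-\hat z_1)+K_d(\dot x_d-\hat z_2)-h_u+\ddot x_d-\hat z_3,\\
\dot{\hat z}_1=\hat z_2+K_1\eta,\qquad \dot{\hat z}_2=\hat z_3+h_u+v+K_2\eta,\qquad \dot{\hat z}_3=K_3\eta .
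\end{gathered}\tag{2}
$$

The closed loop is globally Lipschitz in its state, so solutions exist for all $t\ge0$. The tracking, observation and input errors are collected in

$$
\zeta:=(e,\tilde z,v-u),\qquad e:=(x_d-x_1,\ \dot x_d-x_2),\qquad \tilde z:=(\eta,\ x_2-\hat z_2,\ f-h_u-\hat z_3).
$$

The gains are parameterised by the observer bandwidth $\omega$ and the feedback bandwidth $\omega_c:=\kappa\omega$:

$$
K_1=l_1\omega,\quad K_2=l_2\omega^2,\quad K_3=l_3\omega^3,\quad K_p=\omega_c^2\bar K_p,\quad K_d=\omega_c\bar K_d .
$$

It is required that $H_c:=\begin{bmatrix}0&I\\-\bar K_p&-\bar K_d\end{bmatrix}$ is Hurwitz and that the positive scalars $l_1,l_2,l_3$ satisfy

$$
l_1^2\ge2l_2,\qquad l_2^2\ge2l_1l_3. \tag{3}
$$

Both inequalities hold when $s^3+l_1s^2+l_2s+l_3$ has real roots $s_k$, because $l_1^2-2l_2=\sum s_k^2$ and $l_2^2-2l_1l_3=l_3^2\sum s_k^{-2}$. Put

$$
\mu:=\frac{l_3}{l_2},\qquad \rho:=\frac{l_1l_3}{l_2^2}\le\frac12,\qquad k_d:=\lambda_{\max}(\operatorname{sym}\bar K_d).
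$$

Here $k_d>0$, since $H_c$ has negative trace. The number which decides stability is

$$
\Phi:=\rho+\bar T(\omega_ck_d+L)+
\begin{cases}\delta\rho,&n=1,\\ \delta\sqrt{\mu\omega\bar T},&n\ge2.\end{cases}\tag{4}
$$

Fix a margin $m\in(0,1)$ and a number $M\ge\max(M_1,M_2)$. The *design data* are $n,m,M,l_1,l_2,l_3,\bar K_p,\bar K_d$. The following conditions will be used.

* **C1** $\ \omega_c\ge1$ and $\kappa\le\kappa_0$.
* **C2** $\ \delta\le\delta_0$, where $\delta_0=1-m$ if $n=1$.
* **C3** $\ \Phi\le1-m$.

Any other positive lower bound on $\omega_c$ can be obtained by changing the unit of time. We take $\kappa_0=\varepsilon^4$ and, for $n\ge2$, $\delta_0=\varepsilon^2$. The number $\varepsilon\in(0,\sqrt{1-m}\,]$ will be chosen at the end of the analysis. Until then, $C$ and the constants in $O(\cdot)$ depend only on the design data. In particular, they do not depend on $\varepsilon$, $\omega$, $T$ or $\delta$.

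Suppose that C1–C3 hold. By the scaling in Appendix A.1 it is enough to consider $\omega_c=1$. Then $\omega\ge\varepsilon^{-4}$ and $\bar T\le1/k_d$. We write $\lambda:=k_d+L$.

Next, new error coordinates are introduced. Along a given solution define

$$
G(w,t):=w+f(x_1(t),x_2(t),w,t)-\ddot x_d-K_pe_1-K_de_2,\qquad \sigma:=G(u,t).
$$

Since $\delta<1$, the contraction principle gives a unique zero $u^*(t)$ of $G(\cdot,t)$. It is of class $C^1$ by the implicit function theorem. The error $p:=u-u^*$ satisfies

$$
\|\sigma-p\|\le\delta\|p\|. \tag{5}
$$

With $C_2:=[0\ \ I]^\top$, define

$$
\begin{gathered}
\xi_1:=l_2\omega^2\eta,\qquad \xi_2:=l_2\omega\dot\eta,\qquad Y:=\frac{\mu}{l_2}(l_1\xi_1+\xi_2),\\
Z:=u^*-v+Y,\qquad \chi:=\mu\omega e+C_2Z-H_cC_2Tp .
\end{gathered}
$$

The tracking errors are recovered from

$$
\mu\omega e_1=\chi_1+Tp,\qquad \mu\omega e_2=\chi_2-Z-K_dTp. \tag{6}
$$

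Let $F(w):=K_d+f_{x_2}(x_1,x_2,w,t)$, so that $\operatorname{sym}F\preceq\lambda I$, and let $E:=\|p\|+\|\xi\|+\|e\|+D$. Appendix A.2 shows that

$$
\partial_tG(w,t)=F(w)\sigma+O(\|e\|+D),\qquad
\dot u^*=-(I+f_u)^{-1}F(u^*)\sigma+O(\|e\|+D), \tag{7}
$$

where $f_u$ is evaluated at $u^*$. In particular, $\dot u^*=O(E)$. It also shows that

$$
\begin{aligned}
T\dot u&=-p-Z+Y, &\qquad \dot Z&=\mu\omega\sigma+O(E),\\
\dot\xi_1&=\omega\xi_2, & \dot\xi_2&=\omega\big(l_2(\sigma-\xi_1)-l_1\xi_2\big)+O(\|\xi\|),\\
\dot\chi&=H_c\chi+O(E).
\end{aligned}\tag{8}
$$

For large $\omega T_i$, the pair $(p_i,Z_i)$ oscillates at a frequency of order $\sqrt{\omega/T_i}$. The purpose of the analysis is to estimate the damping of this oscillation without losing a constant factor.

### 2.3 Stability analysis of the closed-loop system

In order to treat arbitrarily small and unequal time constants, introduce the weights

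$$
\tau_i:=T_i+\frac1{\varepsilon^2\omega},\qquad \bar\tau:=\bar T+\frac1{\varepsilon^2\omega}.
$$

The estimates below use the Cauchy–Schwarz inequality together with

$$
T_i\le\tau_i\le\bar\tau\le\bar T+\varepsilon^2\le C,\qquad (\omega\tau_i)^{-1}\le\varepsilon^2,\qquad \omega^{-1/2}\le\varepsilon^2. \tag{9}
$$

Let $\xi^{(i)}\in\mathbb R^2$ consist of the $i$-th entries of $\xi_1$ and $\xi_2$, and define

$$
N_p^2:=\sum_i\frac{p_i^2}{\tau_i},\qquad
N_\xi^2:=\sum_i\frac{\|\xi^{(i)}\|^2}{\tau_i},\qquad
N_Z^2:=\sum_i\frac{Z_i^2}{\mu\omega\tau_i^2},
$$

$$
N^2:=N_p^2+N_\xi^2+N_Z^2+\|\chi\|^2,\qquad R:=\varepsilon N^2+ND .
$$

Terms of order $R$ will be treated as remainders. By (6) and (9),

$$
\|p\|^2\le\bar\tau N_p^2,\qquad \|e\|\le C\varepsilon^2N,\qquad E\le C(N_p+N_\xi+\varepsilon^2N+D). \tag{10}
$$

Appendix A.3 provides a positive definite quadratic form $W$ on $\mathbb R^2$ and a constant $c_W>0$, both depending only on the design data, such that in each channel

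$$
\nabla W(\xi)\cdot\big(\xi_2,\ l_2(\sigma-\xi_1)-l_1\xi_2\big)\le\Big(\rho+\frac m8\Big)\sigma^2-\sigma Y-c_W\|\xi\|^2. \tag{11}
$$

Let $P\succ0$ solve $H_c^\top P+PH_c=-I$. The Lyapunov function is $V:=V_1+V_2+cV_3+\nu V_4$, where

$$
V_1:=\sum_i\frac{T_iU_i}{\tau_i},\quad
V_2:=\sum_i\frac{Z_i^2/(2\mu)+W(\xi^{(i)})}{\omega\tau_i},\quad
V_3:=\sum_i\frac{T_ip_iZ_i}{\mu\omega\tau_i^2},\quad
V_4:=\chi^\top P\chi ,
$$

and

$$
U_1:=\int_{u^*}^{u}G(w,t)\,dw\quad(n=1),\qquad\qquad U_i:=\tfrac12p_i^2\quad(n\ge2).
$$

The weights $c\in(0,1]$ and $\nu>0$ are selected below, and $\nu$ depends only on the design data.

In both cases $mp_i^2/2\le U_i\le p_i^2$. The $i$-th term of $V_3$ is at most $C\varepsilon(T_ip_i^2+Z_i^2/\omega)/\tau_i$ in modulus. Hence, for small $\varepsilon$,

$$
C^{-1}V\le\sum_i\frac1{\tau_i}\Big(T_ip_i^2+\frac{Z_i^2+\|\xi^{(i)}\|^2}{\omega}\Big)+\|\chi\|^2\le CV,\qquad V\le CN^2. \tag{12}
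$$

The four components of $V$ are now differentiated in turn.

**Term $V_2$.** The remainders in (8) contribute $O(\varepsilon^2N_ZE+\varepsilon^2\|\xi\|^2)=O(R)$. Therefore (11) gives

$$
\dot V_2\le\sum_i\frac{\sigma_i(Z_i-Y_i)+(\rho+m/8)\sigma_i^2}{\tau_i}-c_WN_\xi^2+CR. \tag{13}
$$

**Term $V_3$.** Substitute $T\dot p=-Z+(Y-p)-T\dot u^*$ and the equation for $\dot Z$. Three of the resulting sums are remainders:

$$
\sum_i\frac{Z_i(Y_i-p_i)}{\mu\omega\tau_i^2}=O\big(\varepsilon N_Z(N_\xi+N_p)\big),
$$

$$
\sum_i\frac{T_iZ_i\dot u_i^*}{\mu\omega\tau_i^2}=O(\varepsilon^2N_ZE),\qquad
\sum_i\frac{T_i|p_i|E}{\mu\omega\tau_i^2}=O(\varepsilon^2\|p\|E).
$$

Consequently,

$$
\dot V_3\le-N_Z^2+\sum_i\frac{T_i}{\tau_i}\,\frac{p_i\sigma_i}{\tau_i}+CR. \tag{14}
$$

**Term $V_4$.** By (8), (10) and Young's inequality, there is a constant $C_1$, depending only on the design data, such that

$$
\dot V_4\le-\tfrac12\|\chi\|^2+C_1(N_p^2+N_\xi^2)+CR. \tag{15}
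$$

**Term $V_1$ for $n=1$.** Inequality (5) gives $p\sigma\ge mp^2$ and $\sigma^2\le(1+\delta)p\sigma$. Since $G(u^*,t)=0$, $p\sigma\ge0$ and $F\le\lambda$, it follows from (7) that

$$
\dot U_1=\sigma\dot u+\int_{u^*}^u\partial_tG\,dw\le\sigma\dot u+\lambda p\sigma+C|p|(\|e\|+D).
$$

Thus

$$
\dot V_1\le\frac{\sigma(Y-Z)-(1-\lambda\bar T)p\sigma}{\tau_1}+CR .
$$

Take $c=m/4$ and use (13) and (14). The terms $\sigma(Z-Y)$ cancel, which leaves

$$
\dot V_1+\dot V_2+c\dot V_3\le-\Big[1-\lambda\bar T-(1+\delta)\Big(\rho+\frac m8\Big)-\frac m4\Big]\frac{p\sigma}{\tau_1}-\frac m4N_Z^2-c_WN_\xi^2+CR .
$$

By C3 the bracket is at least $m/2$. With $c_0:=\min(m^2/4,c_W)$ we obtain

$$
\dot V_1+\dot V_2+c\dot V_3\le-c_0(N_p^2+N_Z^2+N_\xi^2)+CR. \tag{16}
$$

**Term $V_1$ for $n\ge2$.** Put $r:=\sigma-p$ and $d:=\delta\sqrt{\mu\omega\bar T}$. Condition C3 gives $d\le1$, and $\delta\le\varepsilon^2$ gives $\delta\sqrt{\mu\omega\bar\tau}\le d+C\varepsilon$. By (5), (9) and (10),

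$$
\sum_i\frac{r_i^2}{\tau_i}\le\varepsilon^2\omega\delta^2\bar\tau N_p^2\le C\varepsilon^2N_p^2, \tag{17}
$$

$$
\sum_i\frac{r_iZ_i}{\tau_i}\le\|r\|\sqrt{\mu\omega}\,N_Z\le(d+C\varepsilon)N_pN_Z. \tag{18}
$$

Write $F=F(u^*)$. Equation (7) yields $-\dot u^*=Fp+O(\varepsilon^2\|p\|+\|e\|+D)$. Moreover,

$$
0\le1-\frac{T_i}{\tau_i}=\frac1{\varepsilon^2\omega\tau_i}\le\frac1{\sqrt{\varepsilon^2\omega\tau_i}}\le\frac{\varepsilon}{\sqrt{\tau_i}} .
$$

Hence

$$
-\sum_i\frac{T_i}{\tau_i}p_i\dot u_i^*\le p^\top Fp+\varepsilon N_p\|Fp\|+CR\le\lambda\bar TN_p^2+CR,
$$

and the first equation of (8) gives

$$
\dot V_1\le-(1-\lambda\bar T)N_p^2+\sum_i\frac{p_i(Y_i-Z_i)}{\tau_i}+CR .
$$

Take $c=(1-\rho-\lambda\bar T)/2$ and use (13) and (14). The terms containing $Z_i-Y_i$ combine into $\sum_ir_i(Z_i-Y_i)/\tau_i$. The part with $Z_i$ is bounded by (18), and the part with $Y_i$ is $O(R)$ by (17). In all other terms, (17) allows $\sigma_i$ to be replaced by $p_i$ at a cost $O(R)$. Therefore

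$$
\dot V_1+\dot V_2+c\dot V_3\le-\Big(c-\frac m8\Big)N_p^2-cN_Z^2+dN_pN_Z-c_WN_\xi^2+CR .
$$

Since $dN_pN_Z\le\frac d2(N_p^2+N_Z^2)$ and $c-\frac d2=\frac{1-\Phi}2\ge\frac m2$, inequality (16) holds in this case too.

**Final estimate.** Choose $\nu=c_0/(2C_1)$. By (15) and (16),

$$
\dot V\le-c_1N^2+C(\varepsilon N^2+ND),
$$

where $c_1>0$ and $C$ do not depend on $\varepsilon$. Now fix $\varepsilon$ so small that (12) holds and $C\varepsilon\le c_1/4$. This choice depends only on the design data. Young's inequality and (12) give

$$
\dot V\le-2\alpha V+CD^2 \tag{19}
$$

for a constant $\alpha>0$, and so $\limsup V\le CD^2$.

By (12), $\|\chi\|^2+\|Tp\|^2\le CV$ and $\|Z\|^2\le C(\omega\bar T+\varepsilon^{-2})V$. Substitution into (6) gives

$$
\|e_1\|\le\frac{C\sqrt V}{\omega},\qquad \|e_2\|\le\frac{C\big(1+\sqrt{\omega\bar T}\big)\sqrt V}{\omega}.
$$

For given $\omega$ and $T$, the function $V$ lies between two positive multiples of $\|\zeta\|^2$ (Appendix A.2). Integrating (19) and undoing the scaling completes the proof of the main result.

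**Proposition 1.** *Let $H_c$ be Hurwitz, let (3) hold, and let $m\in(0,1)$. There exist positive constants $\kappa_0,\delta_0,\alpha,C$, depending only on the design data and with $\delta_0=1-m$ for $n=1$, for which the following holds. Under Assumptions 1–3 and conditions C1–C3, every solution of (1)–(2) satisfies*

$$
\|\zeta(t)\|\le C'\big(\mathrm e^{-\alpha\omega_ct}\|\zeta(0)\|+D\big),
$$

*where $C'$ may also depend on $\omega$, $\kappa$ and $T$, and*

$$
\limsup_{t\to\infty}\|e_1\|\le\frac{CD}{\omega_c^2\,\omega},\qquad
\limsup_{t\to\infty}\|e_2\|\le\frac{CD\big(1+\sqrt{\omega\bar T}\big)}{\omega_c\,\omega}. \tag{20}
$$

**Remark 1.** The bounds $M_1,M_2$ affect $\kappa_0$, $\delta_0$ and the constants, but they do not enter $\Phi$. Neither does the choice of $h_u$. Of the state dependence, only the one-sided bound $L$ appears. For instance, smoothed Coulomb friction $-f_c\tanh(kx_2)$ with $f_c,k>0$ has $L=0$, however steep it is.

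**Remark 2.** The square root in (4) disappears when the input coupling is symmetric. Suppose that $f_u$ is symmetric, $T$ is a multiple of $I$, and $\bar K_d=k_dI$. Then Proposition 1 holds for every $n$ with $\delta_0=1-m$ and

$$
\Phi=(1+\delta)\rho+\bar T\Big(\omega_ck_d+\frac{M_2}{\sqrt{1-\delta^2}}\Big).
$$

Indeed, $G(\cdot,t)$ is now a gradient, and its potential $\int_0^1p^\top G(u^*+\theta p,t)\,d\theta$ can replace $\sum_iU_i$. Symmetry gives $\|\sigma\|^2\le(1+\delta)p^\top\sigma$. Squaring (5) gives $p^\top\sigma\ge\sqrt{1-\delta^2}\,\|p\|\|\sigma\|$, so that $p^\top F\sigma\le(k_d+M_2/\sqrt{1-\delta^2})\,p^\top\sigma$ for $\omega_c=1$. The argument for $n=1$ then applies with $p^\top\sigma$ in place of $p\sigma$.

## 3 Worst-case examples

Throughout this section the feedback gains are scalar: $\bar K_p=k_pI$ and $\bar K_d=k_dI$. In the examples $x_d=0$, $h_u=0$, and all channels have the same time constant, again denoted by $T$. Computations are made with $\omega_c=1$, and statements are given in the original units.

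### 3.1 Loss of stability

For $n=1$ take $f=Lx_2+\delta u$, and put $w=1$ and $\gamma=1+\delta$. For $n\ge2$ take $f=Lx_2+\delta Ju$, where $J$ rotates the first two coordinates by $\pi/2$ and annihilates the others. In that case choose a complex vector $w\ne0$ with $Jw=-\mathrm jw$, where $\mathrm j^2=-1$, and put $\gamma=1-\mathrm j\delta$. Both plants are admissible. Define

$$
\begin{gathered}
\Pi(s):=s^2+k_ds+k_p,\qquad A(s):=\Pi(s)+K_1s+K_2+k_dK_1,\\
S(s):=K_3\Pi(s)+K_2s(k_ds+k_p)+k_pK_1s^2,\\
\Psi(s):=\frac{(Ts+1)(s-L)A(s)+\gamma S(s)/s^2}{l_3\omega^3}.
\end{gathered}
$$

By Appendix A.4, a zero $s$ of $\Psi$ with $\operatorname{Re}s>0$ yields a solution with $x_1=\operatorname{Re}(w\mathrm e^{st})$.

Write $\gamma=\gamma_0(1-\mathrm jd\beta)$, where $\beta:=(\gamma_0\mu\omega T)^{-1/2}$. Thus $\gamma_0=1+\delta$ and $d=0$ for $n=1$, whereas $\gamma_0=1$ and $d=\delta\sqrt{\mu\omega T}$ for $n\ge2$. In both cases

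$$
\Phi(T):=\gamma_0\rho+\lambda T+d
$$

is the number (4) with $T$ in place of $\bar T$. Appendix A.4 establishes the expansion

$$
\Psi\Big(\frac{\mathrm j/\beta+y}{T}\Big)=\mathrm j\gamma_0\beta\,\big(2y+1-\Phi(T)+O(\beta)\big) \tag{21}
$$

for small $\beta$. It is uniform over complex $|y|\le1$, $T\le2/k_d$ and $d\le2$.

Suppose that $\Phi\ge1+m$. Since $\Phi(0^+)=\gamma_0\rho<1$, there is $T\in(0,\bar T]$ with $\Phi(T)=1+m$. For this $T$ one has $m\le\lambda T+d\le2$.

If $\lambda T\ge m/2$, then $\beta\le C\omega^{-1/2}$. Otherwise $d\ge m/2$, so $n\ge2$ and $\beta=\delta/d\le2\delta/m$. Under C1 and C2 we therefore have $\beta\le C\varepsilon^2$ in both cases.

On the circle $|y-m/2|=m/4$ one has $|2y-m|=m/2$. After decreasing $\varepsilon$, Rouché's theorem gives a zero of (21) inside this circle. The corresponding $s$ has real part at least $m/(4T)$. This proves the converse of Proposition 1.

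**Proposition 2.** *Let the feedback gains be scalar. The constants $\kappa_0,\delta_0$ of Proposition 1 can be chosen so that the following also holds. If C1 and C2 are satisfied and $\Phi\ge1+m$, then some admissible linear time-invariant plant, with $x_d=0$, has a solution for which $e_1$ oscillates with exponentially growing amplitude.*

**Remark 3.** The simulations in [8] use $(l_1,l_2,l_3)=(3,3,1)$, $k_d=2$ and $f=0$, for which $\Phi=\frac13+2\kappa\omega\bar T$. There $\kappa$ is fixed, so the derivative gain grows with $\omega$. For small $\kappa$, the resulting upper limit on $\omega$ is in fact the limit $\omega_c\approx1/(3\bar T)$ on the feedback bandwidth.

### 3.2 Feasible bandwidth and tracking accuracy

Now fix the feedback gains, with $\omega_c\ge1$, and all bounds in Assumptions 1–3 except $\delta$. Assume that $q_t>0$, and put

$$
g:=1-\rho-\bar T(\omega_ck_d+L).
$$

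Call $\omega$ *feasible* if $e$ is bounded for all admissible plants, references and initial states. Let $\omega^*(\delta)$ be the supremum of the feasible bandwidths. For $k=1,2$, let $\mathcal E_k(\omega)$ be the supremum of $\limsup_{t\to\infty}\|e_k\|$ over all admissible plants, references and initial states.

Two disturbances give lower bounds for $\mathcal E_1$ and $\mathcal E_2$. Let $a$ be a real unit vector.

First, take $f=q_tt\,a$. For every $\omega$, the loop has a solution with

$$
x_2=0,\qquad u=-f,\qquad \eta=\frac{q_ta}{K_3},\qquad \hat z_2=-K_1\eta,\qquad x_1=\frac{A(0)\eta}{k_p},
$$

in which $v$ and $\hat z_3$ are determined by (1) and (2). Since $A(0)\ge K_2$, in the original units

$$
\mathcal E_1(\omega)\ge\frac{q_t}{\mu k_p\omega_c^2\,\omega}. \tag{22}
$$

Second, let $g>0$, $T=\bar T$, $\Omega=\sqrt{\mu\omega/T}$ and $f=(q_t/\Omega)\sin(\Omega t)\,a$. Use $\Psi$ with $L=0$ and $\gamma=1$. For large $\omega$, expansion (21) at $y=0$ gives $0<|\Psi(\mathrm j\Omega)|\le C\beta$, while $|A(\mathrm j\Omega)|\ge K_2/2$. By Appendix A.4, the periodic solution has velocity amplitude

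$$
\frac{q_t\,|1+\mathrm jT\Omega|\,|A(\mathrm j\Omega)|}{\Omega\,l_3\omega^3\,|\Psi(\mathrm j\Omega)|}\ge\frac{q_tT^{3/2}}{C\sqrt\omega}. \tag{23}
$$

If $n=1$ or $\delta=0$, then $\Phi=1-g+\delta\rho$ does not depend on $\omega$. Whenever $\Phi\ne1$, Proposition 1 or Proposition 2 applies, with a small $m$, to all large $\omega$. In the stable case the upper bounds (20) match (22) and (23). If $g<0$, the unstable plant obtained for $\delta=0$ is admissible for every $\delta$.

Finally, let $n\ge2$ and $g>0$. Fix $m\in(0,g)$ and put

$$
\omega_\pm:=\frac{(g\pm m)^2}{\mu\bar T\delta^2}.
$$

For small $\delta$, conditions C1 and C2 hold for all $\omega\ge\omega_-$. By Proposition 1, $\omega_-$ is feasible and $\mathcal E_1(\omega_-)$ is at most a constant multiple of $\delta^2$. By Proposition 2, $\mathcal E_1(\omega)=\infty$ for $\omega\ge\omega_+$. For $\omega<\omega_+$, inequality (22) bounds $\mathcal E_1$ below by a positive multiple of $\delta^2$. Since $m$ can be arbitrarily small, the following has been proved.

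**Proposition 3.** *Consider fixed scalar feedback gains in the setting of this subsection.*

1. *If $g<0$, or if $n=1$ and $\delta\rho>g$, then no sufficiently large $\omega$ is feasible.*

2. *If $\delta=0$ and $g>0$, or if $n=1$ and $\delta\rho<g$, then every sufficiently large $\omega$ is feasible. As $\omega\to\infty$,*
$$
\mathcal E_1(\omega)=\Theta(\omega^{-1}),\qquad \mathcal E_2(\omega)=\Theta(\omega^{-1/2}).
$$

3. *If $n\ge2$ and $g>0$, then, as $\delta\to0^+$,*
$$
\omega^*(\delta)=\frac{g^2+o(1)}{\mu\bar T\,\delta^2},\qquad \inf_{\omega>0}\mathcal E_1(\omega)=\Theta(\delta^2).
$$

## 4 Conclusions

For a sufficiently fast observer, and under the gain and uncertainty restrictions stated above, robust stability of ADRC with unknown input lags is governed by the scalar inequality $\Phi<1$. The result is global and uniform over the time constants. For scalar feedback gains it is sharp up to an arbitrarily small margin. It separates the restriction which the lag places on the derivative gain from the restriction which uncertain input coupling places on the observer.

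The constants $\kappa_0$ and $\delta_0$ have not been optimised. Comparable observer and feedback bandwidths, non-scalar observer gains, and large non-symmetric gain errors with several inputs are not covered by Proposition 1. In those cases it does not replace the criterion of [8].

## A Appendix

### A.1 Scaling

Use the time $\omega_ct$. Multiply $x_1,\hat z_1,x_d$ by $\omega_c^2$ and $x_2,\hat z_2$ by $\omega_c$, leaving the values of $u,v,\hat z_3,f,h_u$ unchanged. Equations (1)–(2) keep their form, with feedback bandwidth one and

$$
(\omega,\ T,\ \bar T,\ L,\ M_1,\ M_2,\ D)\ \mapsto\ \Big(\frac\omega{\omega_c},\ \omega_cT,\ \omega_c\bar T,\ \frac L{\omega_c},\ \frac{M_1}{\omega_c^2},\ \frac{M_2}{\omega_c},\ \frac D{\omega_c}\Big).
$$

The numbers $\delta$, $\omega\bar T$ and $\Phi$ are invariant. Since $\omega_c\ge1$, the bound $M$ remains valid.

### A.2 Computation of the error dynamics

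By the definition of $\sigma$,

$$
\dot e=H_ce-C_2\sigma,\qquad \dot x_2=\ddot x_d+\sigma+K_pe_1+K_de_2 .
$$

Insert these relations and $x_2=\dot x_d-e_2$ into

$$
\partial_tG=f_{x_1}x_2+f_{x_2}\dot x_2+f_t-x_d^{(3)}-K_pe_2-K_d\dot e_2 .
$$

This gives the first part of (7). The second follows by differentiating $G(u^*,t)=0$, since $\|(I+f_u)^{-1}\|\le1/m$.

From (2) one obtains $\tilde z_2=\dot\eta+K_1\eta$ and

$$
\dot{\hat z}_1=\dot x_d-e_2-\dot\eta,\qquad
\dot{\hat z}_2=\ddot x_d+K_2\eta+K_p(e_1+\eta)+K_d(e_2+\dot\eta+K_1\eta). \tag{24}
$$

Subtracting the second equation from the one for $\dot x_2$ gives

$$
\ddot\eta+(K_1I+K_d)\dot\eta+(K_2I+K_1K_d+K_p)\eta=\sigma .
$$

This yields the equations for $\xi$ in (8), and hence $\dot Y=\mu\omega(\sigma-\xi_1)+O(\|\xi\|)$.

By (24), both $\dot{\hat z}_1-\dot x_d$ and $\dot{\hat z}_2-\ddot x_d$ are $O(\|e\|+\|\xi\|)$. Therefore $\dot h_u=O(E)$ and

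$$
\dot v=-K_3\eta+O(E)=-\mu\omega\xi_1+O(E).
$$

It follows that $\dot Z=\dot u^*-\dot v+\dot Y=\mu\omega\sigma+O(E)$. The equation for $T\dot u=v-u$ follows from the definition of $Z$. It implies $Z+T\dot p=Y-p-T\dot u^*=O(E)$, so

$$
\dot\chi=H_c\chi+H_c^2C_2Tp-H_cC_2(Z+T\dot p)+O(E)=H_c\chi+O(E).
$$

This proves (8).

Finally, the control law gives $\tilde z_3=\sigma+(v-u)-K_p\eta-K_d\tilde z_2$. Thus $\zeta$ and $(e,\xi,\sigma,v-u)$ are related by an invertible linear map. By (5), (6) and $v-u=Y-p-Z$, their norms are equivalent to that of $(\chi,\xi,p,Z)$, with constants which may depend on $\omega$ and $T$. By (12), $V$ is equivalent to $\|\zeta\|^2$ in the same sense.

### A.3 Construction of $W$

All variables here are scalar, and $\mathcal LW$ denotes the left-hand side of (11). Let

$$
W_0:=\frac{\mu}{2l_2^2}\big[(l_1^2-l_2)\xi_1^2+2l_1\xi_1\xi_2+3\xi_2^2\big].
$$

This form is positive definite, because $2l_1^2>3l_2$. With $b:=\sigma-\xi_1$ and $\rho=\mu l_1/l_2$, direct expansion gives

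$$
\mathcal LW_0+\sigma Y-\rho\sigma^2=-\frac\mu{l_2}\Big(l_1b^2-4b\xi_2+\frac{2l_1}{l_2}\xi_2^2\Big).
$$

The right-hand side is non-positive, since $l_1^2\ge2l_2$.

The matrix $\begin{bmatrix}0&1\\-l_2&-l_1\end{bmatrix}$ is Hurwitz. By Young's inequality, a suitable multiple $W_1$ of a quadratic Lyapunov function for it satisfies $\mathcal LW_1\le\sigma^2-c'\|\xi\|^2$ with $c'>0$. Then $W:=W_0+\frac m8W_1$ satisfies (11) with $c_W=mc'/8$.

### A.4 Computation of $\Psi$

Consider complex signals proportional to $\mathrm e^{st}$, where $\operatorname{Re}s\ge0$ and $s\ne0$. The quadratic $A$ has positive coefficients, so $A(s)\ne0$. Equations (2) and the input dynamics are solved by

$$
\eta=\frac{\Pi}{A}x_1,\quad \hat z_1=x_1-\eta,\quad \hat z_2=s\hat z_1-K_1\eta,\quad \hat z_3=\frac{K_3\eta}{s},\quad v=-\frac{S}{sA}x_1,\quad u=\frac{v}{Ts+1}.
$$

For $x_1$ parallel to $w$, the remaining plant equation is $s(s-L)x_1=\gamma u$, which is equivalent to $\Psi(s)=0$. If an exponential forcing $f_0$ is added to this equation, then

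$$
x_2=sx_1=\frac{(Ts+1)A(s)}{l_3\omega^3\Psi(s)}f_0,
$$

which is the formula used in (23). The system is real, so real parts of complex solutions are solutions.

To prove (21), let $s=(\mathrm j/\beta+y)/T$. Since $T$ is bounded and $1\le\gamma_0\le2$,

$$
\frac{Ts^2}{\mu\omega}=-\gamma_0(1-\mathrm j\beta y)^2,\quad
\frac1{Ts}=-\mathrm j\beta+O(\beta^2),\quad
\frac s\omega=\mathrm j\gamma_0\mu\beta+O(\beta^2),\quad
\frac1\omega=O(\beta^2).
$$

Consequently,

$$
\frac{A}{l_2\omega^2}=1+\mathrm j\gamma_0\rho\beta+O(\beta^2),\qquad
\frac{S}{l_3\omega^3s^2}=1-\mathrm j\beta Tk_d+O(\beta^2).
$$

The first summand of $\Psi$ equals

$$
\frac{Ts^2}{\mu\omega}\Big(1+\frac1{Ts}\Big)\Big(1-\frac Ls\Big)\frac{A}{l_2\omega^2}
=-\gamma_0\big[1+\mathrm j\beta(-2y-1+TL+\gamma_0\rho)\big]+O(\beta^2).
$$

The second equals $\gamma_0[1-\mathrm j\beta(d+Tk_d)]+O(\beta^2)$. Their sum is (21).

## References

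[1] Z. Gao. Scaling and bandwidth-parameterization based controller tuning. *Proc. American Control Conference*, 4989–4996, 2003. (Origin of the bandwidth parameterisation used in Section 2.2.)

[2] S. Chen, Y. Huang and Z. Zhao. The necessary and sufficient condition for the uncertain control gain in active disturbance rejection control. arXiv:2006.11731, 2020.

[3] X.-Q. Dao, N.-B. Le and L.-M. Nguyen. Actuator-aware observer inputs for cascade ADRC of quadrotors under rotor lag, measurement delay and sensor noise. arXiv:2610.39126, 2026.

[4] L. B. Freidovich and H. K. Khalil. Performance recovery of feedback-linearization-based designs. *IEEE Transactions on Automatic Control*, 53(10):2324–2334, 2008.

[5] J. Han. From PID to active disturbance rejection control. *IEEE Transactions on Industrial Electronics*, 56(3):900–906, 2009.

[6] N. H. Jo, Y. Joo and H. Shim. A study of disturbance observers with unknown relative degree of the plant. *Automatica*, 50(6):1730–1734, 2014.

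[7] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[8] R. Patelski and D. Pazderski. Tracking control for a cascade perturbed control system using the active disturbance rejection paradigm. *Archives of Control Sciences*, 29(2):387–408, 2019. arXiv:2002.01360.

[9] E. Sariyildiz and K. Ohnishi. A guide to design disturbance observer. 2014. arXiv:1912.06331.

[10] W. Xue and co-authors. On modified ADRC design for uncertain systems under actuator dynamics of limited bandwidth with application to 2-DOF helicopters. *IEEE Transactions on Industrial Electronics*, 2024. doi:10.1109/TIE.2024.3426047.

[11] C. Zhao. Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130, 2026.

[12] C. Zhao and Y. Huang. ADRC based input disturbance rejection for minimum-phase plants with unknown orders and/or uncertain relative degrees. *Journal of Systems Science and Complexity*, 25, 2012. doi:10.1007/s11424-012-1022-4.
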